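# Local Interaction, Noise, and One-Quarter Dominance

Claude

*Autonomous unpublished manuscript*

This paper asks for which $2\times2$ coordination games local interaction guarantees that the risk dominant action spreads quickly. Let $q^*<1/2$ be the share of neighbors that makes this action a best response. In the model of Ellison (1993), with simultaneous revision and uniform mistakes, the dividing line is $q^*=1/4$. Below it, on undirected networks with subexponential growth and comparable total weights, the action reaches any share short of one half in a time independent of the population size $N$. It reaches any share short of one if, in addition, mistakes are rare and no single neighbor matters too much. Above the line there are two-dimensional networks, with bounded but unequal degrees, on which the action is uniquely stochastically stable and yet stays rare for $\exp(N^\kappa)$ periods, for some $\kappa>0$. The line is also at $1/4$ for probit noise. For logit noise it is at $1/2$.

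KEYWORDS: Coordination, networks, cohesion, mistakes, waiting times.

## 1. INTRODUCTION

A theory of how conventions change is of little use unless the change comes within a reasonable time. Kandori, Mailath, and Rob (1993) showed that myopic players who occasionally make mistakes eventually coordinate on the risk dominant equilibrium. Ellison (1993) showed that the wait is exponential in the population size when everyone meets everyone, but bounded when players meet their neighbors on a circle. He attributed the difference to small, overlapping neighborhoods, which produce clusters whose members meet one another at least half of the time. His simulations suggested that the circle itself was inessential.

That suggestion has been confirmed for a different model of noise. Under the logit rule of Blume (1993), Young (1998, 2011) proved that close-knit networks have bounded waiting times. Montanari and Saberi (2010) obtained fast convergence on finite-range networks of any fixed dimension. Hutchcroft, Rospuskova, and Tamuz (2026) prove a related result for pure coordination on amenable graphs. These arguments rely on the potential function of the logit dynamic, and uniform mistakes have no such structure. The bounds I know for mistakes either concern special geometries such as lattices (Ellison (2000)) or require enough noise relative to the payoffs (see Kreindler and Young (2014) and Arieli, Babichenko, Peretz, and Young (2020) for bounds of this kind).

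This paper determines for which games locality alone is enough in Ellison's model. Let $A$ be the risk dominant action and $q^*<1/2$ its adoption threshold. There are two main conclusions.

First, $A$ takes hold in any small cluster whose members give one another a share $2q^*$ of their weight, whatever the rest of the population does. It is played there at least about half of the time. With a small margin of cohesion and little noise, it is played almost always. The argument needs no potential and allows general independent, symmetric noise. Networks of subexponential growth are covered by small clusters of cohesion close to $1/2$, so $q^*<1/4$ suffices on all of them.

Second, neither the factor $2$ nor the number $1/4$ can be improved. For every $q^*>1/4$ there are connected, undirected, two-dimensional networks of bounded degree on which the other convention survives for $\exp(N^\kappa)$ periods. Every player in these networks belongs to a small cluster of the kind Ellison described. The result covers his leading example, $q^*=1/3$, at all three noise levels in his tables.

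The same threshold of $1/4$ holds for payoff shocks with any tail exponent other than one, including normal shocks. Thus the prediction that risk dominance suffices for fast change on local networks depends on the exponential tails of the logit rule. This sensitivity differs from that found by Bergin and Lipman (1996): the mistakes here are identical across players and states, and the long run prediction does not change.

The proofs draw on several earlier ideas. Cohesion and its connection with slow growth come from Morris (2000). Pęski (2010) compares a process with its mirror image to establish stochastic stability on general networks. I apply such a comparison inside a cluster and extend it to many coupled copies. Jackson and Watts (2002) observed that one mistake by a hub can move many players. The slow networks contain a memory built from unreliable parts, in the tradition of von Neumann (1956), Tsirelson (1978), and Toom (1980). The closest mechanism is that of Stahl, Lake, and Khemani (2026), who use two temperatures to make symmetric Ising interactions imitate Toom's one-way rule. Here all players have the same noise, and group sizes take the place of temperatures. The new device is a tree of groups that amplifies one-way influence for every $q^*>1/4$.

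Section 2 describes the model, and Section 3 explains the threshold informally. Section 4 contains the main theorems. Section 5 treats payoff shocks.

## 2. THE MODEL

### 2.1. *Coordination with Noisy Best Responses*

There are $N$ players, each choosing $A$ or $B$ in periods $t=1,2,\dots$. A *matching rule* is a symmetric nonnegative matrix $(\pi_{ij})$ with zero diagonal and row sums $r_i\in(0,1]$. The entry $\pi_{ij}$ is the probability that $i$ and $j$ meet, and they are *linked* if it is positive. Some players may be matched more often than others. For sets of players write
$$\pi(U,V)=\sum_{i\in U}\sum_{j\in V}\pi_{ij},\qquad r(U)=\sum_{i\in U}r_i,\qquad x_i(V)=\frac{\pi(\{i\},V)}{r_i}.$$

Matched players play a symmetric coordination game in which $A$ is risk dominant. The payoffs determine a threshold $q^*\in(0,1/2)$ such that $A$ is a best response for $i$, when the set $V$ plays $A$, exactly if $x_i(V)\ge q^*$.

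Let $A_t$ be the set playing $A$ in period $t$. All players revise simultaneously, according to
$$i\in A_t\iff x_i(A_{t-1})\ge q^*+\xi_{it}.\tag{1}$$
The shocks $\xi_{it}\in[-\infty,\infty]$ are independent across players and periods. Their law may depend on $i$ but not on $t$, and it is symmetric about zero.

The case of *uniform mistakes* has $\xi_{it}=-\infty,0,+\infty$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$. This is Ellison's model. For general shocks, $\varepsilon>0$ denotes a lower bound on $\Pr(\xi_{it}\le-q^*)$, the probability of playing $A$ when no neighbor has done so.

Following Ellison, I measure speed by
$$W(\alpha)=E\big[\min\{t:|A_t|\ge(1-\alpha)N\}\ \big|\ A_0=\emptyset\big].$$

### 2.2. *Local Matching Rules*

A family of matching rules is *local* if there are a constant $\underline r>0$ and a function $g$ with $g(\rho)^{1/\rho}\to1$ such that, throughout the family, $r_i\ge\underline r$ and at most $g(\rho)$ players lie within $\rho$ links of any player.

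A rule is *$\delta$-diffuse* if $\pi_{ij}\le\delta r_i$ for all $i,j$. A set $S$ is *$p$-cohesive* if $x_i(S)\ge p$ for every $i\in S$.

A *two-dimensional network* with density bound $N_0$ is a connected graph whose players occupy sites of $\mathbb Z^2$, at most $N_0$ to a site. Linked players occupy equal or adjacent sites, where adjacency includes diagonals. Every link has the same weight $1/(9N_0)$. For fixed $N_0$ these networks have bounded degrees and form a local family.

## 3. MODEL DYNAMICS

Two informal examples indicate where one quarter comes from. The proofs do not depend on them.

Consider first a group whose members spread a share $p$ of their weight evenly over one another, while all outsiders play $B$. The group faces a uniform matching problem with threshold $q^*/p$. In this reduced game $A$ is risk dominant when $p>2q^*$. Cohesion $q^*$ is enough to keep the group at $A$ without noise, but twice that is needed for noise to favor $A$. Locality guarantees cohesion close to $1/2$, and an interval on Ellison's circle shows that it guarantees no more. This suggests the condition $2q^*<1/2$.

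One might expect a sufficiently large region to do better, since its boundary is relatively small. The second example shows how a small boundary can control a large interior.

Fix $\beta<q^*$ and arrange groups in a binary tree. Each interior group gives a share $1-2\beta$ of its weight to its parent and $\beta$ to each child. If the parent and one child play $B$, the best response is $B$, whatever the other child does. Let the left child have as many members as its parent. Let the right child have far fewer members, each with correspondingly more links.

Now follow a line of successive left children down to a leaf, and suppose that the parent of the first one plays $B$. The line switches to $B$ if the small groups on its right choose $B$ by mistake for a few periods. Once it has switched, those groups cannot switch it back. That would take many mistakes in the large groups, which is much less likely. Each right child heads a line of its own, to which the same reasoning applies on a shorter time scale. In this way $B$ at the top imposes $B$ throughout the tree.

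Because links are symmetric, the total weight at successive depths grows by the factor
$$\frac{2\beta}{1-2\beta}.$$
This exceeds one exactly when $\beta>1/4$. In that case the leaves of a deep tree can control the roots of other trees while giving them a negligible share of their own weight. Reciprocal links then transmit influence in one direction, and the trees can be wired into a circuit that removes outbreaks of $A$.

## 4. CLUSTERS AND RATES OF CONVERGENCE

The first result concerns a single cluster in an arbitrary network.

**THEOREM 1:** *Let $S$ be a set of $k$ players, let $i\in S$, and let the initial state be arbitrary.*

(a) *If $S$ is $2q^*$-cohesive, then*
$$\Pr(i\notin A_t)\le\tfrac12+\tfrac12\exp(-\varepsilon^kt).$$

(b) *Let $\gamma\ge0$ and $\eta>0$. Suppose that $\Pr(\xi_{jt}>\gamma)\le\eta$ and $x_j(S\setminus\{l\})\ge2q^*+2\gamma$ for all $j,l\in S$. Then*
$$\Pr(i\notin A_t)\le5k\eta+\exp(-\varepsilon^kt/2).$$

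For uniform mistakes one may take $\gamma=0$ and $\eta=\varepsilon$.

PROOF: (a) Run two copies of the process, one with shocks $\xi$ and one with shocks $-\xi$. They have the same law. Suppose that in some period every member of $S$ plays $A$ in at least one copy. For each $j\in S$, the two values of $x_j$ then sum to at least $2q^*$. Her next thresholds are $q^*+\xi$ and $q^*-\xi$, so she again plays $A$ in at least one copy. The property therefore lasts forever.

In each period it is established with probability at least $\varepsilon^k$, whatever the past. Hence $2\Pr(i\in A_t)\ge1-(1-\varepsilon^k)^t$.

(b) We may assume $4kη\le1$. The plan is to couple many copies so that every pair has nearly the property just used.

Let $F$ be the law of one period's shock vector on $S$. Call a coordinate *adverse* if it exceeds $\gamma$. Write $F=F_0+F_1$, where $F_0$ is the restriction to vectors with no adverse coordinate.

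Given a vector $\xi$ with an adverse coordinate, call the lowest-numbered such player *exceptional*. Form $\xi'$ by negating the other adverse coordinates. Draw all remaining coordinates, including the exceptional one, independently from their laws conditioned on $[-\gamma,\gamma]$. Let $G$ be the measure of $\xi'$ when $\xi$ has measure $F_1$.

Fix the exceptional player and the set $E$ of other adverse coordinates. By symmetry of the shocks, their contribution to $G$ is at most $\eta(1-2\eta)^{-k}$ times the restriction of $F$ to vectors that lie below $-\gamma$ on $E$ and in $[-\gamma,\gamma]$ elsewhere. Different sets $E$ give disjoint sets of vectors, and there are $k$ choices of exceptional player. Thus
$$G\le k\eta(1-2\eta)^{-k}F_0\le2k\eta F_0.$$

Let $n=1+\lfloor1/(4k\eta)\rfloor$, so that $(n-1)G\le F_0/2$. Draw the shocks on $S$ for $n$ copies, independently in each period, from the following mixture:

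- For each $c=1,\dots,n$, with measure $F_1$, copy $c$ receives $\xi$ and all other copies receive the same $\xi'$.
- With measure $F_0-(n-1)G$, all copies receive the same vector, and nobody is exceptional.

Each copy has marginal $F_1+(n-1)G+F_0-(n-1)G=F$, as required. Give the players outside $S$ independent shocks.

In any two copies, the shocks of a nonexceptional member of $S$ are either opposite or both at most $\gamma$. Say that $S$ is *covered* if, for every two copies, at most one member of $S$ plays $B$ in both.

Suppose $S$ is covered at $t-1$. For any two copies and any $j\in S$, the two values of $x_j$ sum to at least $2q^*+2\gamma$. If her two shocks at $t$ are opposite or both at most $\gamma$, she plays $A$ in at least one of the copies. So $S$ is covered at $t$. Moreover, among the copies in which $i$'s shock is not adverse, she plays $B$ in at most one.

In each period, with probability at least $\varepsilon^k/2$, all copies receive a common vector with every coordinate at most $-q^*$. All of $S$ then plays $A$ in every copy, and $S$ is covered. The expected number of copies in which $i$ plays $B$ at $t$ is therefore at most
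$$1+n\eta+n(1-\varepsilon^k/2)^t.$$
Divide by $n$ and use $1/n\le4k\eta$. *Q.E.D.*

Locality supplies the clusters. The next lemma is a finite version of an argument of Morris (2000).

**LEMMA 1:** *For every local family and every $p<1/2$, there is a $k$ such that each player belongs to a $p$-cohesive set of at most $k$ players.*

PROOF: Choose $R$ with $(2-2p)^R\underline r>g(R)$. Begin with the players within $R$ links of $i$. Repeatedly delete a player who gives a share less than $p$ to those remaining. The survivors form a $p$-cohesive set, so it suffices to show that $i$ survives.

Suppose she does not. Order the players with outsiders first, then the deleted players in order of deletion, and then the survivors. Each deleted player $j$ gives at least $(1-2p)r_j$ more weight to earlier players than to later ones.

Let $D_\rho$ be the set of deleted players within $\rho$ links of $i$, and sum this inequality over $D_\rho$ for $\rho<R$. Internal links cancel. The remaining links to earlier players end in $D_{\rho+1}\setminus D_\rho$. Hence
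$$r(D_{\rho+1})-r(D_\rho)\ge(1-2p)\,r(D_\rho).$$
It follows that $g(R)\ge r(D_R)\ge(2-2p)^R\underline r$, a contradiction. *Q.E.D.*

**THEOREM 2:** *Fix a local family and a game with $q^*<1/4$.*

(a) *There is a $k$ such that $W(\alpha)\le\Gamma_\alpha\varepsilon^{-k}$ throughout the family, for every $\alpha\in(1/2,1)$.*

(b) *Suppose the rules are $\delta$-diffuse, and let $\gamma\ge0$ satisfy $2q^*+2\gamma+\delta<1/2$. There is a $k$ such that the same bound holds for every $\alpha\in(0,1)$, provided that $\Pr(\xi_{it}>\gamma)\le\alpha/(20k)$ for all $i$.*

*The constant $\Gamma_\alpha$ depends only on $\alpha$, and $k$ depends on neither $N$ nor the shock distributions.*

PROOF: Apply Lemma 1 with $p=2q^*$ in case (a) and $p=2q^*+2\gamma+\delta$ in case (b). Every player then belongs to a set satisfying the corresponding hypothesis of Theorem 1.

Put $\alpha'=(\alpha+1/2)/2$ in case (a) and $\alpha'=\alpha/2$ in case (b). After $T$ periods, where $T$ is at most a multiple of $\varepsilon^{-k}$ depending only on $\alpha$, the expected share playing $B$ is at most $\alpha'$. By Markov's inequality, the actual share is at most $\alpha$ with probability at least $1-\alpha'/\alpha$. This holds from every initial state, so $W(\alpha)\le T/(1-\alpha'/\alpha)$. *Q.E.D.*

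REMARKS: 1. Without some diffuseness, the share one half cannot be improved. Two players who meet only each other simply copy one another, and under uniform mistakes each plays $A$ half of the time. Ellison notes a similar obstruction after his Theorem 1.

2. If all links have equal weight, part (a) also holds at $q^*=1/4$. Degrees are bounded, so a $p$-cohesive set is $1/2$-cohesive when $p$ is close enough to $1/2$.

I now turn to the converse.

**THEOREM 3:** *Let $q^*\in(1/4,1/2)$, and let $\bar\varepsilon\in(0,1/2)$ satisfy*
$$\bar q:=\frac{q^*-\bar\varepsilon}{1-\bar\varepsilon}>\frac14.$$
*Fix $p<2\bar q$, $\delta>0$, and $\alpha_0>0$. There are constants $N_0$, $k$, and $\kappa>0$, and a sequence of $\delta$-diffuse two-dimensional networks with density bound $N_0$ and $N\to\infty$, such that:*

(a) *Every player belongs to a $p$-cohesive set of at most $k$ players.*

(b) *Under uniform mistakes, starting from $A_0=\emptyset$,*
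$$\Pr\big(|A_t|\le(\bar\varepsilon+\alpha_0)N\text{ for all }t\le\exp(N^\kappa)\big)\longrightarrow1,$$
*uniformly in $\varepsilon\in(0,\bar\varepsilon]$.*

*In particular, $W(\alpha)\ge\frac12\exp(N^\kappa)$ for large $N$ whenever $\alpha<1-\bar\varepsilon-\alpha_0$.*

The proof uses an auxiliary directed graph. Fix $m\ge3$. A *circuit* is a finite directed graph, without loops or parallel edges, in which every node has in-degree $1$ or $m$ and out-degree at most $2$. Its nodes occupy sites of $\mathbb Z^2$, at most $m+3$ to a site, and its edges join equal or adjacent sites.

A *signal process* with lag $L$ and fault rate $\varphi$ assigns to each node two random sets of integer times, its *faults* and its *active* times. A node of in-degree $1$ is *exposed* at $t$ if its predecessor is active at some time in $[t-L,t-1]$. A node of in-degree $m$ is exposed if at least two of its predecessors are active in that interval, possibly at different times. There are two requirements.

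(S1) Different nodes have independent fault sets. Any interval of $L$ periods contains a fault of a given node with probability at most $\varphi$.

(S2) No node is active at a time $t\le0$. A node that is active at $t$ either has a fault at $t$ or is exposed at $t$.

**LEMMA 2:** *For each $m\ge3$ there are $K\ge1$, $\bar\varphi>0$, and connected circuits $G_0,G_1,\dots$, where $G_H$ has at most $2(mK)^H$ nodes, with the following property. In any signal process on $G_H$ with $\varphi\le\bar\varphi$, whatever its lag, each node is active at time $t\ge1$ with probability at most*
$$4K^2\varphi+2t\,2^{-2^H}.$$

This is a recursive repetition scheme of the kind used by Tsirelson (1978), adapted to fixed wiring and uncertain delays. It is proved in the Appendix.

PROOF OF THEOREM 3: Choose $\beta$ with $\max\{1/4,p/2\}<\beta<\bar q$. Then choose $\sigma>0$ so that
$$\beta+(1-\beta)\bar\varepsilon+8\sigma\le q^*,\qquad \frac{2\beta}{(1+\sigma)^2}>p,\qquad 6\sigma\le\alpha_0.\tag{2}$$
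Fix an integer $m\ge1/\sigma$. Put $\lambda=\beta/(1-2\beta)$. Since $\beta>1/4$, we have $2\lambda>1$, and we can fix $h\ge1$ with
$$2(2\lambda)^{-h}\le\sigma.\tag{3}$$
The remaining constants are chosen in this order: positive integers $n_0,\dots,n_h$, an integer $J$, a small $\omega>0$, and a large integer $M$. None will depend on $H$ or $\varepsilon$.

*Step 1: A weighted network.* Take $2^H$ copies of $G_H$. Translate them so that they occupy disjoint sets of sites and each has a site adjacent to a site of the next. Replace every node by a *gate*, which consists of $J$ *trees* of players located at that node's site.

A tree has one *class* $C_w$ for each binary word $w$ of length at most $h$. The children of $C_w$ are $C_{w0}$ and $C_{w1}$. The *level* of $C_w$ is the number of ones in $w$. A class of level $\ell$ has $Mn_\ell$ members.

To join two classes with a given weight means to spread that weight evenly over all pairs with one member in each. Make the following joins:

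- For $|w|<h$, join $C_w$ to each child with weight $\beta\lambda^{|w|}$.
- For each circuit edge $u\to v$, join every leaf class of gate $u$ to every root class of gate $v$ with weight $(1-2\beta)/(d_vJ2^h)$, where $d_v$ is the in-degree of $v$.

Every nonleaf class now gives a share $\beta$ of its weight to each child. It gives the remaining share $1-2\beta$ to its parent or, for a root, to the preceding gates. A leaf is joined to its parent with weight $(1-2\beta)\lambda^h$. Its weight to other gates is at most $2(1-2\beta)2^{-h}$, which by (3) is at most $\sigma$ times as large.

Finally, add weight $\omega/M^2$ between all distinct players at equal or adjacent sites. Choose $\omega$, independently of $M$, so that no player's total weight increases by a factor of more than $1+\sigma$. Each tree is then $2\beta/(1+\sigma)^2$-cohesive.

*Step 2: Equal weights.* The weight between distinct members of classes $C$ and $C'$, possibly the same class, is $f(C,C')/M^2$. Here $f$ takes values in a finite set that does not depend on $M$ or $H$. Replace each positive weight by a graph between $C$ and $C'$ of density $y=f(C,C')/\max f$, such that as $M\to\infty$:

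1. Every member of $C$ has $(1+o(1))y|C'|$ neighbors in $C'$, and conversely.
2. For all $U\subseteq C$ and $U'\subseteq C'$, the number of linked pairs in $U\times U'$ is $y|U||U'|+o(M^2)$.

A random graph has these properties with probability tending to one, by Hoeffding's inequality and a union bound over $2^{O(M)}$ pairs of sets. Fix one such graph for each of the finitely many kinds of pairs of classes.

For large $M$, any two players at equal or adjacent sites are within three links, so the network is connected. It is $\delta$-diffuse because all degrees are of order $M$. Every tree is $p$-cohesive by (2) and property 1. This proves (a).

Each class is linked to a bounded number of classes. So for any set $V$ and any $U\subseteq C$, the sum $\sum_{i\in U}x_i(V)$ differs by $o(M)$ from its value in the weighted network. Take $U$ to be the members for whom $x_i(V)$ exceeds its weighted value by more than $\sigma$. For large $M$, it follows that there are at most $\sigma|C|$ such members, whatever $V$ is.

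*Step 3: One period.* Extend the shocks to all integer times, and let everyone play $B$ at times $t\le0$. Put $\mu=\bar\varepsilon+2\sigma$. In a given period, say that a class:

- is *calm* if at most a fraction $\mu$ of its members play $A$;
- *slips* if more than a fraction $\bar\varepsilon+\sigma$ have shocks below $-\sigma$;
- is *pushed* if all its members have shocks above $1$.

A pushed class is calm. A class other than a root is *supported* if its parent is calm. A root is supported if, in the joins of Step 1, at most a share $\mu+2\sigma$ of its weight to the preceding gates falls on players of $A$.

The following rule governs the dynamics.

(R) *Suppose that in period $s$ a class is supported, and either is a leaf or has a calm child. If it does not slip in period $s+1$, then it is calm in period $s+1$.*

To see this, note that in the weighted network each member of such a nonleaf class has
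$$x_i(A_s)\le(1-2\beta)(\mu+2\sigma)+\beta\mu+\beta+\sigma\le\beta+(1-\beta)\bar\varepsilon+5\sigma.$$
For a leaf, $x_i(A_s)\le\mu+2\sigma$, which satisfies the same final bound. By Step 2 and (2), all but a fraction $\sigma$ of the class have $x_i(A_s)\le q^*-2\sigma$ in the actual network. These players choose $A$ only if their shocks are below $-\sigma$. This proves (R).

*Step 4: One tree.* Suppose that there are positive numbers $z_0\le\dots\le z_h<1$ such that, in each period,
$$\begin{aligned}\Pr(\text{a given class of level }\ell\text{ slips})&\le z_\ell^4,\\ \Pr(\text{a given class of level }\ell+1\text{ is pushed})&\ge z_\ell^{1/(h(h+1))}.\end{aligned}\tag{4}$$
The first line is required for $\ell\le h$ and the second for $\ell<h$. They will be verified in Step 6. Put
$$L_\ell=\lceil z_\ell^{-2}\rceil,\qquad T_\ell=L_\ell+\dots+L_h\le2(h+1)z_\ell^{-2},\qquad T_{h+1}=0.$$

Partition a tree into $2^h$ *chains* $C_w,C_{w0},C_{w00},\dots$, where $w$ is empty or ends in $1$. Each chain ends in a leaf, and its classes have a common level $\ell$. Its *side classes* are the children of its classes that lie outside the chain. There are at most $h$ of them, all of level $\ell+1$. A *pulse* for the chain is a run of $h+1$ periods in which all its side classes are pushed.

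Call the tree *good at $t$* if the following hold for each chain, where $\ell$ is its level:

- None of its classes slips in $[t-T_\ell+1,t]$.
- It has a pulse within $[t-T_\ell,t-T_{\ell+1}-1]$.

This event depends only on the shocks of the tree's own players.

Suppose the tree is good at $t$ and its root is supported throughout $[t-T_0,t-1]$. I claim that each chain of level $\ell$ is calm throughout $[t-T_{\ell+1},t]$.

By induction on $\ell$, the first class of the chain is supported throughout $[t-T_\ell,t-1]$. Let the pulse occupy $[s,s+h]$, and number the classes of the chain from zero. Repeated use of (R) shows that class $j$ is calm throughout $[s+j+1,s+h+1]$. Thus the whole chain is calm at time $s+h+1\le t-T_{\ell+1}$. From then on, each of its classes is supported and each nonleaf class has a calm child in the chain. Rule (R) keeps the chain calm until $t$. This proves the claim. In particular, every class of the tree is calm at $t$.

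For a given chain, the first condition for goodness fails with probability at most $(h+1)T_\ell z_\ell^4\le2(h+1)^2z_\ell^2$. The interval in the second condition contains $\lfloor L_\ell/(h+1)\rfloor$ disjoint runs, each a pulse with probability at least $z_\ell$. That condition therefore fails with probability at most
$$\exp\Big(1-\frac1{(h+1)z_\ell}\Big)\le e(h+1)z_\ell.$$
Consequently,
$$\Pr(\text{the tree is not good at }t)\le\Gamma z_h,\qquad\Gamma=5(h+1)^22^h.\tag{5}$$

*Step 5: Gates form a signal process.* Call a gate *active* at $t$ if more than $\sigma J$ of its trees contain a class that is not calm. Give it a *fault* at $t$ if more than $\sigma J$ of its trees are not good at $t$. Take the lag to be $L=T_0$.

If a gate is not exposed at $t$, the share of $A$ in the input to each of its roots is at most $\mu+\sigma+1/m\le\mu+2\sigma$ throughout $[t-L,t-1]$. Its roots are then supported, so Step 4 gives (S2).

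Different trees use disjoint sets of shocks. Hence the gates have independent fault sets, and by (5) a fault at a given time has probability at most $2^J(\Gamma z_h)^{\sigma J}$.

Fix $\bar z>0$, depending only on $\sigma$, $m$, and $h$, with
$$2^{1/\sigma}\Gamma\bar z^{1/2}\le1,\qquad2(h+1)\bar z\le\min\{\bar\varphi,\sigma/(4K^2)\}.$$
Write $z_0=z_h^\chi$, and suppose that
$$z_h\le\bar z,\qquad J\ge(4\chi+2)/\sigma.\tag{6}$$
Then an interval of $L$ periods contains a fault of a given gate with probability at most
$$Lz_h^{\sigma J/2}\le2(h+1)z_h^{-2\chi}z_h^{2\chi+1}\le2(h+1)\bar z.$$
So (S1) holds with a rate $\varphi\le\bar\varphi$ satisfying $4K^2\varphi\le\sigma$.

*Step 6: The class sizes.* Under uniform mistakes, a class of size $n$ is pushed with probability $\varepsilon^n$. By the Chernoff bound, it slips with probability at most $\exp(-nD(\bar\varepsilon+\sigma\,\|\,\varepsilon))$, where $D$ is binary relative entropy.

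The ratio $D(\bar\varepsilon+\sigma\,\|\,\varepsilon)/\log(1/\varepsilon)$ is continuous and positive on $(0,\bar\varepsilon]$ and has a positive limit at zero. It is therefore at least $4\psi$ for some $\psi>0$.

Choose decreasing integers $n_\ell$ with $h(h+1)n_{\ell+1}\le\psi n_\ell$. Then (4) holds with $z_\ell=\varepsilon^{\psi Mn_\ell}$. The ratio $\chi=n_0/n_h$ depends on neither $M$ nor $\varepsilon$, so we can choose $J$ as in (6), and then $\omega$. Finally, take $M$ large enough for Step 2 and for $\bar\varepsilon^{\psi Mn_h}\le\bar z$.

*Step 7: The whole population.* Given the faults, define a second signal process recursively: a node is active at $t\ge1$ exactly when it has a fault or is exposed. By induction on $t$, its active times include those of the gates. In this second process the $2^H$ copies of $G_H$ are independent.

Let $T=\exp(\sigma^22^H)$. For large $H$ and every $t\le T$, Lemma 2 bounds the expected active fraction in each copy by $2\sigma$. By Hoeffding's inequality, the overall active fraction exceeds $3\sigma$ at some $t\le T$ with probability at most
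$$T\exp(-2\sigma^22^H)=\exp(-\sigma^22^H).$$

All gates have the same number of players, and in an inactive gate at most a fraction $\mu+\sigma$ play $A$. Outside the exceptional event, the population share of $A$ is therefore at most $\bar\varepsilon+6\sigma\le\bar\varepsilon+\alpha_0$ through time $T$.

Finally, $N$ lies between $2^H$ and a constant multiple of $(2mK)^H$. Any positive $\kappa<\log2/\log(2mK)$ gives $T\ge\exp(N^\kappa)$ for large $H$. *Q.E.D.*

REMARKS: 1. The long run prediction on these networks is still $A$. Take $\delta\le1-2q^*$ and apply Theorem 1(b) to the whole population. Each player's steady state probability of playing $B$ is at most $5N\varepsilon$, so universal play of $A$ is uniquely stochastically stable. By Theorem 1(a), the expected steady state share of $A$ is at least one half at every noise level.

2. As $\bar\varepsilon\to0$, the cohesion in part (a) can be any number below $2q^*$. The factor $2$ in Theorem 1 is therefore best possible for every $q^*\in(1/4,1/2)$, even in two dimensions.

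3. For $q^*=1/3$ and $\bar\varepsilon=0.1$ we have $\bar q=7/27>1/4$, and $p=1/2$ is allowed. Ellison's other numerical example has $q^*=1/6$ and falls under Theorem 2.

## 5. PAYOFF SHOCKS

The payoff advantage of $A$ is proportional to $r_i(x_i-q^*)$. Adding independent payoff shocks of a common scale $\tau$ gives (1) with
$$\xi_{it}=\tau\zeta_{it}/r_i,$$
where the $\zeta_{it}$ have one symmetric distribution with unbounded support. Say that this distribution has *tail exponent* $\theta\ge0$ if
$$\lim_{z\to\infty}\frac{\log\Pr(\zeta>yz)}{\log\Pr(\zeta>z)}=y^\theta\qquad\text{for all }y>0.$$
Normal shocks, which give the probit rule, have $\theta=2$. Student shocks have $\theta=0$. Logistic shocks, which give the logit rule, have $\theta=1$.

Theorem 2 covers all these cases when $q^*<1/4$. In part (b), take $\gamma>0$ and $\tau$ small. Above one quarter they behave differently.

**THEOREM 4:** *Let $q^*\in(1/4,1/2)$.*

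(a) *Suppose the shocks have tail exponent $\theta\ne1$. For any $p<2q^*$ and $\delta,\alpha_0>0$, the conclusions of Theorem 3 hold for these shocks with $\bar\varepsilon$ replaced by zero, uniformly over all sufficiently small $\tau>0$.*

(b) *Suppose the shocks are logistic. For every local family and every $\alpha\in(0,1)$, $W(\alpha)$ is bounded on the family for each sufficiently small $\tau>0$.*

Part (b) is essentially Young's (1998) result. I include a proof for simultaneous revision so that the two parts differ only in the noise.

PROOF: (a) Use the construction of Theorem 3 with $\bar\varepsilon=0$. Only Step 6 changes. Put $u=\Pr(\zeta>1/\tau)$. For fixed $y>0$, we have $\Pr(\zeta>y/\tau)=u^{y^\theta+o(1)}$ as $\tau\to0$.

The total weight of a class in Step 1 is bounded above and below in terms of $\beta$ and $h$. So, for large $M$, a player of level $\ell$ in the final network has
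$$\frac{Z}{\Theta n_\ell}\le r_i\le\frac{\Theta Z}{n_\ell},$$
where $Z$ is common to all players and $\Theta$ depends only on $\beta$ and $h$. Define
$$c_\ell=\frac{\sigma Mn_\ell}{5}\Big(\frac{\sigma Z}{\Theta n_\ell}\Big)^\theta,\qquad z_\ell=u^{c_\ell}.$$
A class of level $\ell$ slips with probability at most $2^{Mn_\ell}u^{5c_\ell+o(1)}$, which is at most $z_\ell^4$ for small $\tau$. A class of level $\ell+1$ is pushed with probability at least $u^{2Mn_{\ell+1}(\Theta Z/n_{\ell+1})^\theta}$ for small $\tau$. Thus (4) holds provided that
$$2h(h+1)\Theta^\theta n_{\ell+1}^{1-\theta}\le\frac\sigma5\Big(\frac\sigma\Theta\Big)^\theta n_\ell^{1-\theta}.$$
Choose the $n_\ell$ rapidly decreasing if $\theta<1$ and rapidly increasing if $\theta>1$. In both cases the $z_\ell$ increase with $\ell$. The ratio $\chi=(n_0/n_h)^{1-\theta}$ does not depend on $M$, $Z$, or $\tau$. Choose $J$, $\omega$, and $M$ in that order. Then $z_h\le\bar z$ for all sufficiently small $\tau$.

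(b) Put $a=(1/2-q^*)/2$ and choose $R$ with $(1+a)^R\underline r>2g(R)$. Fix a player $i$, and let $Q_\rho$ be the set of players within $\rho$ links of her. Freeze everyone outside $Q_R$ at $B$. By (1), this can only reduce the set playing $A$.

For $U,V\subseteq Q_R$ define
$$P(U,V)=\pi(U,V)-q^*r(U)-q^*r(V).$$
Given $U$, the probability of moving to $V$ is proportional to $\exp(P(U,V)/\tau)$. Since $P$ is symmetric, the stationary law of two consecutive states is proportional to the same expression.

Suppose $i\notin V$. Put $Y_\rho=Q_\rho\setminus U$, $Y'_\rho=Q_\rho\setminus V$, and $v_\rho=r(Y_\rho)+r(Y'_\rho)$. Since $v_0\ge\underline r$ and $v_R\le2g(R)$, some $\rho<R$ has $v_{\rho+1}\le(1+a)v_\rho$. All neighbors of $Q_\rho$ lie in $Q_{\rho+1}$, so
$$\pi(Y_\rho,V)+\pi(U,Y'_\rho)+2\pi(Y_\rho,Y'_\rho)\ge v_\rho-(v_{\rho+1}-v_\rho).$$
Also $\pi(Y_\rho,Y'_\rho)\le v_\rho/2$. Therefore
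$$P(U\cup Q_\rho,V\cup Q_\rho)-P(U,V)\ge(1/2-q^*-a)v_\rho\ge a\underline r.$$
The stationary probability that $i$ plays $B$ is thus at most $4^{g(R)}\exp(-a\underline r/\tau)$, which is below $\alpha/4$ for small $\tau$.

In each period, all of $Q_R$ plays $A$ with probability at least $\Pr(\zeta\le-q^*/\tau)^{g(R)}$, whatever the state. Hence the frozen process comes within total variation distance $\alpha/4$ of stationarity in a time that is uniform over the family. Conclude as in Theorem 2. *Q.E.D.*

## 6. CONCLUSION

Risk dominance identifies the convention that prevails in the long run. Under uniform mistakes or probit noise, a stronger condition is needed before locality alone guarantees that it arrives quickly. If $q^*<1/4$, small clusters adopt the risk dominant action on their own, provided that weights are diffuse and noise is small. If $q^*>1/4$, low dimension, bounded neighborhoods, and cohesive clusters together are not enough.

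The slow networks are worst cases. Their constants are very large, and they use substantial differences in how often players are matched. I have not determined the threshold when all $r_i$ are equal, or for general networks of bounded range on a circle. Theorem 2 shows that it is at least one quarter in both cases. Any guarantee of fast change beyond one quarter must rest on some such further restriction on the network, or on the form of the noise.

## APPENDIX

PROOF OF LEMMA 2: Let $G_0$ consist of two nodes at one site, with an edge in each direction. We obtain $G_{H+1}$ from $G_H$ by an operation $G\mapsto G^+$.

*The wiring.* Replace each node $v$ of $G$ by $m$ *strands*. Each strand contains:

- one *reader* for each edge into $v$;
- a *decider*, whose predecessors are those readers;
- a directed path of $2m$ *senders*, fed by the decider.

For each edge $u\to v$, every reader for that edge receives an edge from one sender in each of the $m$ strands of $u$. Since $u$ has out-degree at most $2$, this can be done with each sender feeding at most one reader. All in-degrees are $1$ or $m$, and all out-degrees are at most $2$. A strand has at most $3m+1$ nodes so far.

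*The layout.* Give each new node the site of the node it replaces, and put $\Lambda=9(m+3)m(3m+1)$. Using the coordinates of the sites modulo $3$, assign labels in $\{0,\dots,\Lambda-1\}$ so that nodes whose sites are within sup-distance $2$ have different labels.

Move a node with site $(x,y)$ and label $n$ to $(\Lambda x+n,\Lambda y+n)$. Route each edge horizontally and then vertically, inserting a node of in-degree $1$ at every interior lattice point of the route. Fewer than $4\Lambda$ nodes are inserted on each edge. Assign them to the strand of the edge's tail. This defines $G^+$.

Suppose two routes pass horizontally through the same point. Their tails have the same label and had sites within distance $2$, so the tails coincide. At most $2$ routes therefore pass horizontally through any point. The same argument applied to heads shows that at most $m$ pass vertically. Counting one possible relocated node, each site holds at most $m+3$ nodes.

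Thus $G^+$ is a circuit, and it is connected if $G$ is. Each strand has at most $K$ nodes, for an integer $K$ depending only on $m$. Hence $G_H$ has at most $2(mK)^H$ nodes.

*The induced process.* Consider a signal process on $G^+$ with lag $L$ and fault rate $\varphi$. The *output* of a strand consists of its decider and the nodes downstream of the decider within the strand. For a node $v$ of $G$, declare that:

- $v$ is active at $t$ if at least two of its strands have an active output node during $[t-KL,t]$;
- $v$ has a fault at $t$ if at least two of its strands have a fault during $[t-2KL,t]$.

Suppose a strand of $v$ has no fault in $[s-KL,s]$ but has a node active at $s$. Trace this activity backward using (S2). Each step goes back between $1$ and $L$ periods. The strand is acyclic, so within $K-1$ steps we reach an exposed reader, say for the edge $u\to v$. Two strands of $u$ then have active outputs during $[s-KL,s-1]$. Hence:

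(A1) Some predecessor of $v$ is active at $s-1$.

If the node we started from is in the output, the trace passes through an exposed decider. When $v$ has in-degree $m$, it then branches to two different readers. Hence:

(A2) If the node is in the output and $v$ has in-degree $m$, two predecessors of $v$ are active at $s-1$.

Now suppose $v$ is active at $t$ and has no fault at $t$. One of its strands has an active output at some $s\in[t-KL,t]$ and no fault in $[t-2KL,t]$. By (A1) and (A2), $v$ is exposed at $t$ with lag $2KL$. No node of $G$ is active at a time $t\le0$. This verifies (S2).

Different nodes of $G$ have disjoint sets of strands, so their faults are independent. A fault of $v$ in an interval of $2KL$ periods requires faults in two of its strands within a fixed interval of $4KL$ periods. This has probability at most
$$\binom m2(4K^2\varphi)^2\le\Gamma_1\varphi^2,\qquad\Gamma_1=8m^2K^4.$$
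We have therefore obtained a signal process on $G$ with fault rate $\Gamma_1\varphi^2$.

*The estimate.* Put $\bar\varphi=1/(2m\Gamma_1)$. Starting from a process on $G_H$ with $\varphi\le\bar\varphi$, repeat the construction $n$ times. The resulting process on $G_{H-n}$ has fault rate
$$\varphi_n=(\Gamma_1\varphi)^{2^n}/\Gamma_1.$$
Let $a_n$ be the largest probability that a given node of this process is active at a given time not exceeding $t$. By (A1), an active node requires either a recent fault in its strand or activity at one of at most $m$ nodes in the next process. Thus
$$a_n\le K(K+1)\varphi_n+ma_{n+1}.$$
The first activity on $G_0$ requires a fault at that time, so $a_H\le2t\varphi_H$.

Since $2^n\ge n+1$, we have $m^n\varphi_n\le2^{-n}\varphi$ and $m^H\varphi_H\le2^{-2^H}$. Consequently,
$$a_0\le K(K+1)\sum_{n<H}m^n\varphi_n+2t\,m^H\varphi_H\le4K^2\varphi+2t\,2^{-2^H}.$$
*Q.E.D.*
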